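\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\resp}{\mathit{resp}}
\newcommand{\Win}{\mathit{Win}}
\newcommand{\Hub}{\mathsf{Hub}}
\newcommand{\Try}{\mathsf{Try}}
\newcommand{\Rest}{\mathsf{Rest}}
\newcommand{\Fin}{\mathsf{End}}
\newcommand{\Rt}{\mathit{Rt}}
\newcommand{\Lf}{\mathit{Lf}}
\newcommand{\Up}{\mathit{Up}}
\newcommand{\Dn}{\mathit{Dn}}
\newcommand{\wh}{\widehat}

\begin{document}

\begin{frontmatter}

\title{The Algebraic Laws of Realisable Timed Specifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chilton, Kwiatkowska and Wang equip non-Zeno timed I/O specifications that
cannot stop time with five operators: parallel composition, conjunction,
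disjunction, quotient and mirror. We ask which \emph{laws} these operators
obey, that is, which refinements between terms hold for all values of the
variables.

When time may be stopped, validity of laws is coNP-complete. We show that in
the realisable theory it is undecidable, already over three actions, provided
that variables may have different alphabets. The laws of this kind that hold
for all deterministic timed I/O automata are not recursively enumerable, so no
effective proof system derives exactly them.

For laws whose variables share one alphabet we give a finite refutation
calculus. Validity is then PSPACE-complete, and every invalid law fails on
acyclic deterministic one-clock automata. The refinement lattice is in general
not modular, yet it always satisfies an identity that does not follow from the
lattice axioms.
\end{abstract}

\begin{keyword}
timed automata \sep specification theory \sep assume/guarantee contracts \sep
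realisability \sep equational theory \sep undecidability
\end{keyword}

\end{frontmatter}

\section{Introduction}

A specification theory lets a designer rearrange a system without looking
inside its components. Each rearrangement rests on an algebraic law, such as
$(x \mathbin{\%} y) \parallel y \le x$, where $\%$ is quotient and $\le$ reads
`refines'. Such laws are usually proved one at a time. It is natural to ask for
all of them.

The question is of particular interest for the two timed theories of Chilton,
Kwiatkowska and Wang. In the first~\cite{CKW12}, components may stop time, and
each operator is lifted from a small table on states. The second~\cite{CKW13}
forbids stopping time. It keeps the tables, but follows each of them by a
synthesis game, \emph{normalisation} or \emph{realisation}, which propagates
losing states backwards. The transfer of algebraic properties from states to
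processes is one of the themes of~\cite{CKW13}. What becomes of the laws once
the games have been played?

For classical assume/guarantee contracts the answer is simple: the laws are
those of a three-element algebra and have a finite basis~\cite{CE24}. The
tables of~\cite{CKW13} are three-valued too, so one might expect the same here.
We show instead that the games change the nature of the problem.

\begin{itemize}
\item With timestop, validity of laws is coNP-complete
(Proposition~\ref{prop:stop}). This is easy and serves as a baseline.

\item In the realisable theory, validity is undecidable when variables may have
different alphabets. Three actions suffice, and the terms contain no constants.
The laws of deterministic timed I/O automata are not recursively enumerable
(Theorem~\ref{thm:undec}).

\item If all variables have the same alphabet, divided in any way into inputs
and outputs, invalid laws are characterised by a finite calculus
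(Theorem~\ref{thm:calc}) and validity is PSPACE-complete
(Theorem~\ref{thm:pspace}).
\end{itemize}

Even conjunction and disjunction behave unexpectedly. They violate the modular
law, and hence the distributive law of their tables. But the events along a
trace are linearly ordered, and this leaves a non-trivial lattice identity in
force (Proposition~\ref{prop:law}).

\paragraph{Outline} Section~\ref{sec:frame} recalls the contract semantics and
shows that conditional laws reduce to unconditional ones.
Section~\ref{sec:calc} develops the calculus for shared alphabets, and
Section~\ref{sec:pspace} settles the complexity of that case.
Section~\ref{sec:undec} treats different alphabets. We compare with earlier
work in Section~\ref{sec:related} and list open questions in
Section~\ref{sec:concl}.

\section{Contracts and Their Laws}
\label{sec:frame}

We use the contract semantics of~\cite[Appendix~B]{CKW13}, which characterises
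realisable refinement and the five operators. We write its two trace sets as
one three-valued function. All our proofs work from the definitions below.

\subsection{Specifications and operators}

A \emph{sort} is a pair $(I,O)$ of disjoint finite sets of inputs and outputs,
with \emph{alphabet} $A=I\cup O$. A \emph{trace} is a finite sequence of
actions and real delays, in which adjacent delays are added and zero delays are
dropped. The prefixes of a trace form a chain. A function on traces over $A$ is
applied to a trace over a larger alphabet by first erasing the other actions.

A \emph{contract} is a map $f$ from traces to $\{-1,0,+1\}$ whose non-zero
values persist under extension. The value $-1$ marks a violated guarantee, the
value $+1$ marks a violated assumption, and traces of value $0$ are
\emph{plain}. Refinement is the pointwise order $\le$. As in~\cite{CKW13}, the
constants $-1$ and $+1$ are called $\top$ and $\bot$. Note that $\top$ is
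therefore the \emph{least} contract and $\bot$ the greatest.

The actions \emph{responsible} for a value are $\resp(-1)=O$ and $\resp(+1)=I$.
For $\nu=\pm1$, consider these conditions at a trace $w$:
\begin{itemize}
\item[(C1)] if $f(wa)=\nu$ for an action $a$, then $a\in\resp(\nu)$;
\item[(C2)] if $f(wd)=\nu$ for a delay $d$, then $f(wd'a)\ne\nu$ for some
$0\le d'<d$ and $a\in\resp(\nu)$.
\end{itemize}
A contract is \emph{$\bot$-closed} if they hold for $\nu=+1$ at all plain
traces, and \emph{$\top$-closed} if they do so for $\nu=-1$. It is
\emph{non-Zeno} if no chain of plain traces has bounded duration and
unboundedly many actions.

\begin{definition}
A \emph{specification} is a non-Zeno contract that is both $\bot$-closed and
$\top$-closed. This includes $\top$ and $\bot$.
\end{definition}

We call $wd'a$ in (C2) an \emph{escape}. In a specification, both $wd'$ and
$wd'a$ are plain. We will often use \emph{inheritance}: if $g\le f$ and $f$
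satisfies (C1) and (C2) for $+1$ at $w$, then so does $g$. The dual holds for
$-1$.

A timed I/O automaton (TIOA) is a timed automaton with inputs and outputs, and
with an invariant and a co-invariant at each location. In the contract of a
deterministic TIOA, a disabled output or an expired invariant gives $-1$, while
a disabled input or an expired co-invariant gives $+1$.

\paragraph{Normalisation} Let $X$ be the least extension-closed set of traces
that contains $f^{-1}(+1)$ and obeys two rules:
\begin{itemize}
\item[(auto)] if $wa\in X$ for some $a\in O$, then $w\in X$;
\item[(semi)] if $wd\in X$, and $wd'a\in X$ for all $0\le d'<d$ and $a\in I$,
then $w\in X$.
\end{itemize}
The \emph{normalisation} $f^N$ is $+1$ on $X$ and agrees with $f$ elsewhere. It
is the least $\bot$-closed contract above $f$.

\paragraph{Operators} The mirror $P^\neg$ is $-P$, with inputs and outputs
exchanged. Disjunction and parallel composition are the normalisations of two
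\emph{raw products}.
\begin{itemize}
\item For $P\vee Q$ the sorts must be equal, and the raw product is
$\max(P,Q)$.
\item For $P\parallel Q$ the output sets must be disjoint. The alphabets are
united, and so are the output sets. Put $x\otimes y=-1$ if $x$ or $y$ is $-1$,
and $x\otimes y=\max(x,y)$ otherwise. The raw product at $w$ is the first
non-zero value of $P(v)\otimes Q(v)$ along the prefixes $v$ of $w$, or $0$ if
there is none.
\end{itemize}
Finally, $P\wedge Q=(P^\neg\vee Q^\neg)^\neg$, and
$P\mathbin{\%}Q=(P^\neg\parallel Q)^\neg$ when $A_Q\subseteq A_P$ and
$O_Q\subseteq O_P$.

The operators preserve specifications.\footnote{Raw products of specifications
are non-Zeno and $\top$-closed. For $\parallel$, use an escape of the operand
that reaches $-1$ first. Normalisation preserves both properties.} The
specifications of one sort form a lattice with join $\vee$ and meet $\wedge$,
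and $P\wedge Q$ is the greatest $\top$-closed contract below $\min(P,Q)$.

\subsection{Laws}

Terms are built from sorted variables by the five operators, respecting sorts.
A \emph{law} is an inequality $s\le t$ between terms of equal sort. Laws and
equations are interchangeable, since $s\le t$ means $s\vee t=t$.

A law is \emph{valid} if it holds under every valuation of its variables by
specifications. It is \emph{automata-valid} if it holds whenever each variable
is the normalisation of a non-Zeno, $\top$-closed contract of a deterministic
TIOA. It is a \emph{shared-alphabet} law if all its variables have the same
alphabet.

The timestop theory~\cite{CKW12} is obtained by admitting all contracts and
omitting normalisation from the operators.

\begin{proposition}
\label{prop:stop}
In the timestop theory, validity of laws is coNP-complete.
\end{proposition}

\begin{proof}
The value of a term at $w$ depends only on the sequence of distinct value
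vectors that its $n$ variables take along the prefixes of $w$. This sequence
has length at most $n+1$. Every sequence in which non-zero values persist is
produced by some contracts on a trace without actions. So a counterexample can
be guessed and checked in polynomial time.

For hardness, note that $\wedge$ and $\vee$ are pointwise. A CNF formula, with
its literals read as distinct variables, is therefore below
$\bigvee_i(x_i\wedge\bar x_i)$ iff it is unsatisfiable (cf.~\cite{BHR84}).
\end{proof}

\paragraph{Example: round specifications} Let $I=\{i_0,i_1\}$ and
$O=\{o_0,o_1\}$. A \emph{play} $\alpha_1\beta_1\dots\alpha_n\beta_n\in
\{0,1\}^{2n}$ stands for the behaviour with $i_{\alpha_k}$ at time $2k-1$,
$o_{\beta_k}$ at time $2k$, and no other action ever. A set $Y$ of plays is
\emph{total} if every prefix of a member of $Y$ that ends before an input can
be continued in $Y$ by either input.

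Put $[\emptyset]=\top$. For non-empty total $Y$, let $[Y]$ be plain on the
prefixes of the behaviours in $Y$. A trace that first leaves these by an input,
or by missing the time of an input, has value $+1$. One that does so by an
output, or by missing the time of an output, has value $-1$. Then $[Y]$ is a
specification. By totality $\max([Y],[Y'])=[Y\cup Y']$, so
$[Y]\vee[Y']=[Y\cup Y']$.

Take $n=1$, $U=[\{01,11\}]$, $V=[\{00,10\}]$ and $W=[\{01,10,11\}]$, so that
$U<W$. After $i_0$ at time $1$, every output sends $V$ or $W$ to $-1$, and so
does waiting past time $2$. The duals of (semi), (auto) and (semi), in this
order, give $V\wedge W=\top$. Hence
\[
U\vee(V\wedge W)=U\ \ne\ W=(U\vee V)\wedge W,
\]
and the lattice is not modular.

\subsection{Conditional laws}

The mirror reduces refinement to a test on a closed system~\cite{Dill,CKW13}.
Normalisation makes the outcome of that test visible at the empty trace.

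\begin{lemma}
\label{lem:test}
Let $P$ and $Q$ be specifications of equal sort. If $P\le Q$, then
$P\parallel Q^\neg$ never takes the value $+1$. Otherwise
$P\parallel Q^\neg=\bot$.
\end{lemma}

\begin{proof}
We have $x\otimes(-y)=+1$ iff $x>y$, and the value $-1$ of $\otimes$ persists
along a trace. So the raw product is $+1$ somewhere iff $P\not\le Q$. There are
no inputs, so (auto) and (semi) carry any such value back to the empty trace.
\end{proof}

A \emph{clause} says: if $p_i\le q_i$ for all $i\le m$, then $s_j\le t_j$ for
some $j\le n$. We require $n\ge1$, and that all $s_j$ have one alphabet, which
contains those of the $p_i$.

\begin{lemma}
\label{lem:clause}
From a clause one can compute in polynomial time a law, in the same variables,
that is satisfied by exactly the same valuations.
\end{lemma}

\begin{proof}
Put $h=\bigwedge_j(s_j\parallel t_j^\neg)$. If all conclusions fail, then
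$h=\bot$ and $h\parallel h^\neg=\top$. Otherwise $h$ is never $+1$, and
$h\parallel h^\neg=h$. So some conclusion holds iff $h\le h\parallel h^\neg$.

Put $e_i=(p_i\parallel q_i^\neg)^\neg$, which has no outputs, and let
$h'=h\parallel e_1\parallel\dots\parallel e_m$, bracketed to the left. If a
hypothesis fails, then some $e_i=\top$ and so $h'=\top$. Otherwise no $e_i$ is
ever $-1$, and so $h'\ge h$. The law is $h\wedge h'\le h\parallel h^\neg$.
\end{proof}

\section{A Refutation Calculus for Shared Alphabets}
\label{sec:calc}

Fix a law $s\le t$ over a shared alphabet $A$, and eliminate $\wedge$ and $\%$
by their definitions. Let $T$ be the set of subterms. Along a trace each
subterm changes value at most once. The calculus records these changes, and
asks for a justification whenever one is due to normalisation.

\subsection{Statuses and steps}

We write $O_p$ and $\resp(p,\nu)$ for the sets given by the sort of $p\in T$. A
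\emph{product} is a term $u\in T$ of the form $p\vee q$ or $p\parallel q$. For
$\sigma:T\to\{-1,0,+1\}$, its \emph{raw value} $r_u(\sigma)$ is
$\max(\sigma(p),\sigma(q))$ or $\sigma(p)\otimes\sigma(q)$ respectively.

A \emph{status} is such a map $\sigma$ with $\sigma(p^\neg)=-\sigma(p)$, and
with $r_u(\sigma)=0$ whenever $u$ is a product and $\sigma(u)=0$. Its
\emph{rank} is its number of zeros, and $\mathbf 0$ is the all-zero status. A
product $u$ is \emph{pending} at $\sigma$ if $\sigma(u)=+1$ and
$r_u(\sigma)=0$. We write $\sigma\prec\tau$ if $\tau\ne\sigma$ and $\tau$ keeps
all non-zero values of $\sigma$.

\begin{definition}
Steps $\sigma\to\tau$, and a set $\Win_u$ of statuses for each product $u$, are
defined together by induction on rank.

A pair of statuses $\sigma\prec\tau$ is a \emph{step} if, for every product
$u$:
\begin{itemize}
\item[(S1)] if $\sigma(u)=0$, then $\tau(u)=r_u(\tau)$, or else $\tau(u)=+1$
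and $\tau\in\Win_u$;
\item[(S2)] if $O_u=\emptyset$ and $u$ is pending at $\tau$, then
$\tau\in\Win_u$.
\end{itemize}
It is an \emph{$a$-step} if $a\in\resp(p,\tau(p))$ for every term $p$ that it
changes.

We have $\sigma\in\Win_u$ if $r_u(\sigma)=+1$ or if $\sigma$ has a
\emph{witness}. A witness consists of a step $\sigma\to\tau$, a set
$E\subseteq A\setminus O_u$, and an $a$-step $\sigma\to\rho_a$ for each
$a\in E$, such that:
\begin{itemize}
\item[(W1)] $\tau$ and all $\rho_a$ lie in $\Win_u$;
\item[(W2)] for each $p$ changed by $\sigma\to\tau$ there is
$a\in\resp(p,\tau(p))$ with $a\in O_u$, or with $a\in E$ and $\rho_a(p)=0$.
\end{itemize}
\end{definition}

In a witness, the owner of $O_u$ waits for the change to $\tau$. Each term that
times out must offer an escape. The escapes controlled by the opponent must be
winning as well. The value $r_u=-1$ persists under $\prec$, so by induction no
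status with $r_u=-1$ lies in $\Win_u$.

\begin{definition}
A \emph{refutation} is a sequence of steps $\sigma_0\to\dots\to\sigma_m$, with
$m\ge0$, such that: $\sigma_0=\mathbf 0$ or $\mathbf 0\to\sigma_0$; each $p$
changed by $\sigma_i\to\sigma_{i+1}$ has
$\resp(p,\sigma_{i+1}(p))\ne\emptyset$; and $\sigma_m(s)>\sigma_m(t)$.
\end{definition}

A witness allows only one escape per action, whereas a specification may offer
many at different times. The next lemma merges them. Write
$\sigma\Rightarrow_a\rho$ if $\rho=\sigma$ or $\sigma\to\rho$ is an $a$-step.

\begin{lemma}
\label{lem:merge}
Let $\sigma\Rightarrow_a\rho_1$ and $\sigma\Rightarrow_a\rho_2$. Let $\pi$
agree with $\rho_1$ and $\rho_2$ where they agree, and be $0$ elsewhere. Then
$\sigma\Rightarrow_a\pi$. Moreover, $\rho_1,\rho_2\in\Win_u$ implies
$\pi\in\Win_u$ for every product $u$.
\end{lemma}

\begin{proof}
We may assume $\pi\notin\{\rho_1,\rho_2\}$, so both $\sigma\to\rho_i$ are
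steps. Let $u$ be a product with operands $p,q$ and $\sigma(u)=0$. We claim
that $\pi(u)=r_u(\pi)$ or $u$ is pending at $\pi$.
\begin{itemize}
\item If $a\notin O_u$, then $u,p,q$ can only change to $+1$, so $\pi(u)$ and
$r_u(\pi)$ are non-negative. If $r_u(\pi)=+1$, then $r_u(\rho_i)=+1$ for both
$i$, and (S1) gives $\pi(u)=+1$.
\item If $a\in O_u$, then $\rho_i(u)=r_u(\rho_i)\le0$. For $u=p\vee q$, the map
$\pi$ is $\max(\rho_1,\rho_2)$ on $u,p,q$, which proves the claim. For
$u=p\parallel q$ with, say, $a\in O_p$, the values of $\rho_i$ on $(p,q,u)$ are
$(0,0,0)$, $(-1,0,-1)$ or $(-1,+1,-1)$. The same is then true of $\pi$.
\end{itemize}
Hence $\pi$ is a status. Both $\pi\to\rho_i$ are $a$-steps, since their
conditions are among those of $\sigma\to\rho_i$. They change disjoint sets of
terms, because $a$ determines the direction of a change. If both $\rho_i$ lie
in $\Win_u$, then $\tau=\rho_1$ gives a witness for $\pi$: take $E=\emptyset$
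if $a\in O_u$, and otherwise $E=\{a\}$ with $\rho_a=\rho_2$.

It remains to check (S1) and (S2) for $\sigma$ and $\pi$. Let $u$ be pending at
$\pi$, with $\sigma(u)=0$ or $O_u=\emptyset$. In either case $a\notin O_u$, so
$r_u(\rho_i)\ge0$, and $\rho_i(u)=+1$. By (S1) or (S2) for $\sigma\to\rho_i$,
both $\rho_i$ lie in $\Win_u$. Therefore so does $\pi$.
\end{proof}

\subsection{From valuations to refutations}

Fix a valuation, and let $\sigma_w(p)$ be the value of $p$ at the trace $w$.
Each $\sigma_w$ is a status. The prefixes of a trace fall into finitely many
consecutive blocks of constant status. The raw product $f$ underlying a product
$u$ takes at $w$ the first non-zero value of $r_u$ along these blocks, if there
is one.

\begin{lemma}
\label{lem:sound}
If $\sigma$ and $\tau$ are the statuses of consecutive blocks, then
$\sigma\to\tau$. Also $\mathbf 0\to\sigma_\epsilon$ unless
$\sigma_\epsilon=\mathbf 0$.
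\end{lemma}

\begin{proof}
We treat $\mathbf 0$ as the status preceding the empty trace $\epsilon$, and
use induction on the rank of $\tau$. Let $w$ lie in the block of $\tau$. Let
$u$ be a product, with raw product $f$ and value $U=f^N$. If $\sigma(u)=0$,
then $f(w)=r_u(\tau)$ and $U(w)\in\{f(w),+1\}$. So a failure of (S1) or (S2)
means that $U(w)=+1$, that $\tau\notin\Win_u$, and that
\[
\text{(a)}\ \ \sigma(u)=0\qquad\text{or}\qquad
\text{(b)}\ \ O_u=\emptyset\text{ and }r_u(\tau)=0 .
\]
In both cases $f$ is $0$ on the earlier blocks of $w$.

Let $K$ be the set of all extensions of those prefixes of $w$ that have status
$\tau$. Define $g$ as follows. For $v\in K$, put $g(v)=+1$ if some prefix
$v'\in K$ of $v$ has $\sigma_{v'}\in\Win_u$, and $g(v)=f(v)$ otherwise. On the
prefixes of $w$ outside $K$, put $g=0$. Elsewhere put $g=U$.

This is a contract, because no status with $r_u=-1$ is winning. We have
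$f\le g\le U$. On $K$, the value $+1$ arises only through a winning prefix in
$K$, because statuses with $r_u=+1$ are winning. In particular $g(w)\ne+1$. We
show that $g$ is $\bot$-closed. This gives $U\le g$, a contradiction.

Let $g(v)=0$. If $U(v)=0$, inheritance applies. Two cases remain.

\emph{Case 1: $v\in K$.} Then $\sigma_v\notin\Win_u$. By induction all status
changes after $v$ are steps, and by (C1) those caused by an action $a$ are
$a$-steps. If $a\in O_u$ and $g(va)=+1$, then $\sigma_v\to\sigma_{va}$ with
$E=\emptyset$ is a witness, which is impossible. This proves (C1).

Suppose that (C2) fails for a delay $d$. Let $\tau'$ be the first status in
$\Win_u$ along this delay, and let $\sigma'\notin\Win_u$ be the one before it.
For each $p$ changed by $\sigma'\to\tau'$, apply (C2) to the value of $p$,
starting in the block of $\sigma'$. We obtain $d'<d$ and
$a\in\resp(p,\tau'(p))$ such that $p$ is plain at $vd'$ and at $vd'a$. So $vd'$
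still has status $\sigma'$. If $a\notin O_u$, then $g(vd'a)=+1\ne g(vd')$, and
hence $\sigma_{vd'a}\in\Win_u$.

For each such $a$, merge the statuses obtained for the various $p$ by
Lemma~\ref{lem:merge}. The result $\rho_a$ lies in $\Win_u$, so it differs from
$\sigma'$, and it is $0$ on all these $p$. This gives a witness for $\sigma'$,
a contradiction.

\emph{Case 2: $v\notin K$ is a prefix of $w$, and $U(v)=+1$.} Then (b) holds,
so every action is an input and $g$ is $0$ on all prefixes of $w$. Only (C2)
needs proof. Let $g(vd)=+1$. If $w=vd'$, then $d'<d$, and the escape that
Case~1 gives for $w$ serves for $v$. Otherwise $w$ has a prefix $vd'a$. Then
$d'<d$, and this prefix is an escape.
\end{proof}

\subsection{From refutations to automata}

\begin{lemma}
\label{lem:complete}
Given a refutation $\sigma_0\to\dots\to\sigma_m$, the law fails under a
valuation by acyclic deterministic one-clock TIOAs in which the empty trace has
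status $\sigma_0$.
\end{lemma}

\begin{proof}
For a status $\sigma$ and an action $a$, let $\sigma^a$ give each $p$ with
$\sigma(p)=0$ the value $\nu$ for which $a\in\resp(p,\nu)$, and keep the other
values. If $r_u(\sigma)=0$, then $r_u(\sigma^a)$ is $-1$ for $a\in O_u$ and
$+1$ for $a\notin O_u$. In particular $\sigma^a(u)=r_u(\sigma^a)$ whenever
$\sigma(u)=0$.

\emph{Construction.} We build a machine from \emph{phases}, each carrying a
status. An \emph{expiring} phase entered at time $\theta$ remains in force,
unless an action occurs, up to and including time $\theta+1$. Its successor is
in force strictly after that. Fix a witness for each $\sigma\in\Win_u$ with
$r_u(\sigma)=0$.
\begin{itemize}
\item $\Fin(\sigma,a)$ has status $\sigma^a$ and is never left.

\item $\Try(\sigma,u,Z)$ has status $\sigma$ and uses the witness
$(\tau,E,(\rho_a))$ for $\sigma\in\Win_u$. It expires into $\Hub(\tau)$. An
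action $a\in E$ leads to $\Hub(\rho_a)$. An action in $O_u$ leads to the phase
$Z$, which has status $\sigma$. Any other action $a$ leads to $\Fin(\sigma,a)$.

\item $\Rest(\sigma)$ has status $\sigma$. If some $u$ with $O_u=\emptyset$ is
pending at $\sigma$, it is $\Try(\sigma,u,\cdot)$ for one such $u$. This exists
by (S2) and needs no $Z$. Otherwise it never expires, and each action $a$ leads
to $\Fin(\sigma,a)$.

\item $\Hub(\sigma)$ has status $\sigma$. It expires into $\Hub(\sigma_{i+1})$
if $\sigma=\sigma_i$ with $i<m$, and into $\Rest(\sigma)$ otherwise. An action
$a$ leads to
\[
\Try(\sigma,u_1,\Try(\sigma,u_2,\dots\Try(\sigma,u_k,\Rest(\sigma))\dots)),
\]
where $u_1,\dots,u_k$ ($k\ge0$) are the products $u$ with $a\in O_u$,
$r_u(\sigma)=0$ and $\sigma\in\Win_u$.
\end{itemize}
The machine starts in $\Hub(\sigma_0)$. Ranks decrease from one hub to the
next, so the graph of phases is finite and acyclic. Let $F_p(w)$ be the value
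of $p$ in the status of the phase where $w$ ends.

\emph{Each $F_p$ is a specification.} Condition (C1) holds by construction. A
delay changes the status only when a $\Try$ or $\Hub$ phase expires. At the
last instant of that phase there is an escape, by (W2) for $\Try$ and by the
definition of a refutation for $\Hub$. This gives (C2). Plain traces have
boundedly many actions, so $F_p$ is non-Zeno.

To present $F_p$ as a TIOA, take one location for each chain of phases linked
by expiry, and one clock that every action resets. The time at which $F_p$
becomes $-1$ or $+1$ in a location gives its invariant or co-invariant.

\emph{The $F_p$ respect the operators.} For mirrors this is clear. Let $u$ be a
product with operands $p,q$. Let $f$ be the raw product of $F_p$ and $F_q$, and
let $X$ be the set on which $f^N=+1$. By (S1), $F_u$ agrees with $f$ along a
trace unless it becomes $+1$ on entry to some $\Hub(\tau)$ with
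$\tau\in\Win_u$. Hence $f\le F_u$, and so $f^N\le F_u$. For equality it
suffices that every trace ending in such a hub lies in $X$. Traces with
$r_u=+1$ certainly lie in $X$.

Suppose there is some $a\in O_u$. We show, by induction on the rank of
$\tau\in\Win_u$, that every $w$ ending in $\Hub(\tau)$ lies in $X$. Assume
$r_u(\tau)=0$. For some $j\ge1$, the trace $wa^j$ ends at the start of a phase
$\Try(\tau,u,\cdot)$. That phase expires into a winning hub of lower rank. Each
action outside $O_u$ leads to such a hub, or to an $\Fin$ phase with $r_u=+1$.
So (semi) gives $wa^j\in X$, and (auto) gives $w\in X$.

Suppose $O_u=\emptyset$. We show, by backward induction over the phases, that
every trace ending in a phase where $u$ is pending lies in $X$. Such a phase
expires. The operands have no outputs, so they never change to $-1$. Thus in
each successor phase either $r_u=+1$ or $u$ is pending, and (semi) applies.

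The valuation $x\mapsto F_x$ therefore gives each term $p$ the value $F_p$. The
law fails on a delay that ends in $\Hub(\sigma_m)$.
\end{proof}

\begin{theorem}
\label{thm:calc}
For a shared-alphabet law the following are equivalent: it is invalid; it has a
refutation; it fails for some specifications given by acyclic deterministic
one-clock TIOAs. In particular it is valid iff it is automata-valid.
\end{theorem}

\begin{proof}
If the law fails at $w$, the statuses along $w$ form a refutation by
Lemma~\ref{lem:sound}. The responsible sets are non-empty by (C1) and (C2).
Lemma~\ref{lem:complete} gives the second implication, and the third is
trivial.
\end{proof}

\subsection{A lattice law that survives}

If a refutation starts with $\mathbf 0$, we may drop its first status.
Lemma~\ref{lem:complete} then gives a convenient proof rule.

\begin{corollary}
\label{cor:boundary}
A shared-alphabet law is valid if it holds under every valuation in which some
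subterm denotes $\top$ or $\bot$.
\end{corollary}

\begin{proposition}
\label{prop:law}
Let $P=x\vee y\vee x'$ and $Q=x\vee y\vee y'$. The law
\[
P\wedge Q\ \le\ \bigl(P\wedge(x\vee y')\bigr)\vee\bigl(Q\wedge(y\vee x')\bigr)
\]
is valid at every sort, but fails in some finite lattice.
\end{proposition}

\begin{proof}
Every subterm lies above a variable, and below $P$ or $Q$. By
Corollary~\ref{cor:boundary} and symmetry there are three cases. If $x$ is
least, the second disjunct is $Q\wedge P$. If $x'$ is least, the left side is
below $x\vee y$, which is below the right side. If $P$ is greatest, the right
side is above $(x\vee y')\vee y=Q$.

For the failure, take the subsets of $\{x,y,x',y'\}$ and double the element
$\{x,y\}$ into a two-element chain, as in~\cite{Day70}. Send each variable to
its singleton. The left side is the upper copy, and the right side is the lower
one.
\end{proof}

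\section{The Complexity of Shared-Alphabet Laws}
\label{sec:pspace}

The calculus gives the upper bound. The lower bound uses one property of
conjunction: once it reaches $-1$, no specification can avoid the conflict
responsible for this. In this section \emph{dead} means `has value $-1$'.

\begin{lemma}
\label{lem:survive}
Let $P,Q,Z$ be specifications of equal sort. Suppose that $P\wedge Q$ is dead
at $w$ and $Z$ is not. Then $P\wedge Q$ is dead at some prefix of $w$ that has
an extension at which $P$ or $Q$ is dead and $Z$ is not.
\end{lemma}

\begin{proof}
Let $K$ be the set of extensions of those prefixes of $w$ at which $P\wedge Q$
is dead. Let $g$ be $\min(P,Q,Z)$ on $K$ and $P\wedge Q$ elsewhere. It is a
contract between $P\wedge Q$ and $\min(P,Q)$. If the lemma fails, $g$ and $Z$
are dead at the same traces of $K$. Then $g$ is $\top$-closed, on $K$ because
$Z$ is, and elsewhere by inheritance. So $g\le P\wedge Q$, although $g$ is not
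dead at $w$.
\end{proof}

\begin{theorem}
\label{thm:pspace}
Validity of shared-alphabet laws is PSPACE-complete. It is hard even when all
variables have one fixed sort with two inputs and two outputs.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Refutations and witnesses have polynomial size. Testing
$\sigma\in\Win_u$ runs through all candidate witnesses, and calls only on
membership tests of lower rank. The recursion has depth $O(|T|)$, so
Theorem~\ref{thm:calc} gives a polynomial-space algorithm.

\emph{The reduction.} Let
$\Phi=\forall x_1\exists y_1\dots\forall x_n\exists y_n\,\varphi$, with $n\ge1$
and $\varphi$ in 3-CNF. We use a variable $z$ and further variables called
\emph{markers}, all of the sort of round specifications. Level $0$ has the
single marker $m_0$. Level $k\in\{1,\dots,n\}$ has four markers
$m_{k\alpha\beta}$, standing for $x_k=\alpha$, $y_k=\beta$. Let $M$ be the
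disjunction of all markers. Consider the clause with conclusion $z\le m_0$ and
these hypotheses:
\begin{itemize}
\item[(H0)] $m\parallel m^\neg\le M\parallel M^\neg$ for each marker $m$;
\item[(H1)] $(m\vee m_{k\alpha0})\wedge(m\vee m_{k\alpha1})\le m$ for each
$k,\alpha$ and each $m$ of level $k-1$;
\item[(H2)] $z\le m_{k0\beta}\vee m_{k1\beta'}$ for all $k,\beta,\beta'$;
\item[(H3)] $z\le\bigvee S$ for each set $S$ of at most three markers, from
distinct positive levels, whose assignments falsify a conjunct of $\varphi$.
\end{itemize}
The contract $P\parallel P^\neg$ is plain where $P$ is plain, and dead
elsewhere. So (H0) says that no marker is plain where $M$ is not. By
Lemma~\ref{lem:clause} it suffices to show that some valuation violates the
clause iff $\Phi$ is true.

\emph{Suppose $\Phi$ is true.} We use round specifications with $n$ rounds. Let
$m_0=\top$. Let $m_{k\alpha\beta}$ allow the plays with
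$(\alpha_k,\beta_k)\ne(\alpha,\beta)$, and let $z$ allow the plays of a winning
strategy for $\Phi$. These sets are total, and $M$ allows all plays. Hence
(H0), (H2) and (H3) hold, and the conclusion fails.

The left side of (H1) is below $M$. The marker $m$ differs from $M$ only on
extensions of a trace $w$ ending with an output of round $k-1$ that kills $m$
(take $w=\epsilon$ for $m_0$). After $w$ and the input $i_\alpha$ at time
$2k-1$, every output kills one of the two conjuncts, and so does waiting too
long. As in the example, the left side is dead at $w$. So (H1) holds.

\emph{Suppose a valuation violates the clause.} First, every disjunction of
markers is their pointwise maximum. Indeed, by induction its raw product $f$ is
that maximum. Where $f^N=+1$ we have $M=+1$, so $f\ne0$ by (H0). Thus $f^N$ is
plain wherever $f$ is, and $f$ is $\bot$-closed by inheritance.

Call a trace $w$ \emph{good} for markers $m_0,\dots,m_k$, one from each level
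up to $k$, if $m_k$ is dead at $w$, $z$ is not, and all $m_j$ are dead at every
prefix of $w$ at which $m_k$ is dead.

Take $w$ with $z(w)>m_0(w)$. If $m_0(w)=0$, then $z(w)=+1$ and so $M(w)=+1$ by
(H2), contradicting (H0). So $w$ is good for $m_0$.

Now let $w$ be good for $m_0,\dots,m_{k-1}$. For $m=m_{k-1}$, (H1) is an
equality, since both conjuncts are above $m$. For each $\alpha$,
Lemma~\ref{lem:survive} gives a prefix $w_\alpha$ of $w$ at which $m_{k-1}$ is
dead, and an extension $v_\alpha$ of $w_\alpha$ at which some marker
$n_\alpha=m_{k\alpha\beta}$ is dead and $z$ is not.

We claim that $v_\alpha$ is good for $m_0,\dots,m_{k-1},n_\alpha$. Let
$n_\alpha$ be dead at a prefix $v$ of $v_\alpha$. If $m_{k-1}$ were not dead at
$v$, then $v$ would be a prefix of both $w_0$ and $w_1$. Both $n_0$ and $n_1$
would then be dead at $v_{1-\alpha}$, contradicting (H2). So $m_{k-1}$ is dead
at $v$. The earlier markers are dead there too, since $v$ is a prefix of $w$ or
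an extension of $w_\alpha$.

Answering each $\alpha$ by this $\beta$ defines a strategy for the existential
player. After $n$ rounds all chosen markers are dead at a trace where $z$ is
not. By (H3) no conjunct of $\varphi$ is falsified, so $\Phi$ is true.
\end{proof}

\section{Different Alphabets and Undecidability}
\label{sec:undec}

A variable cannot react to actions outside its alphabet. A variable over
$\{a,b\}$ can therefore express a relation between the behaviours of $a$ and
$b$ that is independent of a third action $c$. Normalisation supplies
existential quantification over behaviours. Together they encode tilings.

A \emph{domino system} is a finite non-empty set $\Theta$ of tiles $\theta$
with edge colours $\theta_l,\theta_r,\theta_u,\theta_d$ (left, right, up,
down). In a tiling, adjacent edges have equal colours. We use the theorem of
Gurevich and Koryakov~\cite{GK72,BGG97}: \emph{no decidable set contains every
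domino system that cannot tile $\mathbb N^2$ and excludes every system that
tiles some torus $(\mathbb Z/n)^2$.}

\subsection{Observers}

An \emph{observer} is a specification without outputs, other than $\top$. By
(C1) and (C2) it never takes the value $-1$. A \emph{run} is a behaviour of
infinite duration with finitely many actions in each bounded interval. An
observer \emph{fires} on a run if it is $+1$ on some prefix.

\begin{lemma}
\label{lem:obs}
Let $e$ and $f$ be observers.
\begin{enumerate}
\item If $e(w)=0$, then $w$ extends to a run on which $e$ does not fire.
\item $e\parallel f$ is an observer that fires on a run iff $e$ or $f$ does.
For equal alphabets, $e\wedge f$ is an observer that fires iff both do.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If no delay from $w$ leads to $+1$, wait forever. Otherwise append an
escape and repeat. If infinitely many escapes are appended, time diverges
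because $e$ is non-Zeno.

(2) Suppose neither fires on a run. Let $h$ be $0$ on its prefixes and $+1$
elsewhere. Then $h$ is $\bot$-closed, the next action of the run being the
escape, and $h\ge\max(e,f)$. So $h\ge e\parallel f$, and $e\parallel f$ does
not fire. The converse is immediate. Finally $e\wedge f=\min(e,f)$, as the
latter is never $-1$.
\end{proof}

\subsection{The encoding}

Runs of $a$ will be columns, runs of $b$ will be rows, and runs of $c$ will be
the boundaries between neighbours. We use the following variables, all without
outputs, where $\kappa$ ranges over colours.
\begin{center}
\begin{tabular}{lll}
alphabet & variables & intended meaning\\\hline
$\{k\}$, $k\in\{a,b,c\}$ & $G_k$, $S_k$, $D_k$ & $k$ erred, started, is done\\
$\{a,b\}$ & $T_\theta$ & tile in a cell\\
$\{a,c\}$ & $\Rt$, $\Lf$, $V_\kappa$ & column boundaries; edge colour\\
$\{b,c\}$ & $\Up$, $\Dn$, $H_\kappa$ & row boundaries; edge colour
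\end{tabular}
\end{center}
Put $G=G_a\parallel G_b\parallel G_c$ and $\wh e=e\parallel G$. The
\emph{links} are the triples $(a,c,\Rt)$, $(c,a,\Lf)$, $(b,c,\Up)$ and
$(c,b,\Dn)$. The clause $C_\Theta$ has these hypotheses:
\begin{itemize}
\item[(D0)] $G\le\wh e$ for each variable $e$;
\item[(D1)] $W\le D_l\parallel G_k$ and
$S_l^\neg\parallel D_k\le G_l^\neg\parallel W$ for each link $(k,l,W)$;
\item[(D2)] $\wh{D_a}\wedge\wh{D_b}$ is below the parallel composition of all
$\wh{T_\theta}$;
\item[(D3)] for each tile $\theta$,
\begin{align*}
\wh{\Rt}\wedge\wh{T_\theta}&\le\wh{H_{\theta_r}}, &
\wh{\Lf}\wedge\wh{T_\theta}&\le\wh{H_{\theta_l}},\\
\wh{\Up}\wedge\wh{T_\theta}&\le\wh{V_{\theta_u}}, &
\wh{\Dn}\wedge\wh{T_\theta}&\le\wh{V_{\theta_d}};
\end{align*}
\item[(D4)] $\wh{H_\kappa}\wedge\wh{H_\lambda}\le G$ and
$\wh{V_\kappa}\wedge\wh{V_\lambda}\le G$ for $\kappa\ne\lambda$.
\end{itemize}
Its conclusions are $\wh{D_a}\le\wh{S_b}$, $\wh{D_b}\le\wh{S_c}$ and
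$\wh{D_c}\le\wh{S_a}$.

The second half of (D1) is the existential quantifier. It says that if $k$ is
done before $l$ has started, then $l$ can force $W$ to fire without erring.

\begin{lemma}
\label{lem:torus}
If $\Theta$ tiles $(\mathbb Z/n)^2$, then $C_\Theta$ is violated by
specifications given by deterministic TIOAs.
\end{lemma}

\begin{proof}
On a trace, say that $k$ \emph{selects} $j\in\{1,\dots,n\}$ if it occurs
exactly twice, $j$ time units apart. Say that $k$ \emph{errs} if it occurs at
least twice and selects nothing. Let $G_k$ be $+1$ when $k$ errs. Let $S_k$ and
$D_k$ be $+1$ when $k$ has occurred at least once and at least twice
respectively.

A variable over two actions is $+1$ when either action errs, or when both
select and the following holds for the selected residues
$\bar a,\bar b,\bar c$ modulo $n$:
\begin{itemize}
\item $\Rt$: $\bar a=\bar c$; \ $\Lf$: $\bar a=\bar c+1$; \ $\Up$:
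$\bar b=\bar c$; \ $\Dn$: $\bar b=\bar c+1$;
\item $T_\theta$: the tile at $(\bar a,\bar b)$ is $\theta$;
\item $H_\kappa$: the tile at $(\bar c,\bar b)$ has right colour $\kappa$;
\item $V_\kappa$: the tile at $(\bar a,\bar c)$ has upper colour $\kappa$.
\end{itemize}
All other values are $0$. These observers are given by acyclic deterministic
TIOAs with at most two clocks. No delay changes their values, so $\parallel$
and $\wedge$ act on them as $\max$ and $\min$. Thus (D0), the first half of
(D1), and (D2)--(D4) hold by inspection. Each conclusion fails on a trace where
one action selects and the others are silent.

The right side $R$ of the second half of (D1) is $\bot$-closed. So it suffices
to show $f\le R$, where $f$ is the raw product on the left. If $f(w)=0$, then
$l$ has not occurred and $R(w)\ge0$. If $f(w)=+1$, then $w$ has a prefix $w_0$
with two occurrences of $k$ and none of $l$. If $k$ errs there, then
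$R(w_0)=+1$ at once. Otherwise choose the value $j$ for $l$ that satisfies $W$.
Then $R=+1$ at $w_0\,l\,j\,l$, where $j$ is a delay. Also $R=+1$ at
$w_0\,l\,d'\,k$ for all $d'<j$, since $k$ errs there. Applying (auto), (semi)
and (auto) gives $R(w_0)=+1$.
\end{proof}

\begin{lemma}
\label{lem:tiling}
If some valuation violates $C_\Theta$, then $\Theta$ tiles $\mathbb N^2$.
\end{lemma}

\begin{proof}
If $G=\top$, then every $\wh e$ is $\top$ and the conclusions hold. So
$G\ne\top$, and by (D0) every variable is an observer. Call a run over $\{k\}$
\emph{complete} if $D_k$ fires on it and $G_k$ does not.

A failed conclusion gives a trace with $\wh{D_k}=+1$ and $\wh{S_l}=0$. By
Lemma~\ref{lem:obs} it extends to a run on which $D_k$ fires, while $S_l$ and
$G$ do not. Hence each action $k$ has a complete run, and also a run on which
$S_k$ does not fire.

\emph{Claim. Let $(k,l,W)$ be a link and $x$ a complete run of $k$. Then $W$
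fires on some run over $\{k,l\}$ whose projections are $x$ and a complete run
of $l$.}

Call a trace over $\{k,l\}$ \emph{compatible} if its projection to $k$ is a
prefix of $x$. Interleave $x$ with a run on which $S_l$ does not fire. This
gives a compatible trace at which $S_l^\neg\parallel D_k$, and hence
$G_l^\neg\parallel W$, is $+1$.

Let $h$, of sort $(\{k\},\{l\})$, be $0$ on compatible traces and $+1$
elsewhere. It is $\bot$-closed: the output $l$ preserves compatibility, and the
next action of $x$ provides any escape that is needed. Since
$G_l^\neg\parallel W\not\le h$, the raw product of $G_l^\neg$ and $W$ is not
below $h$ either. So some compatible $v$ has $W(v)=+1$ and $G_l(v)=0$.

Continue $v$ by the rest of $x$, interleaved with a continuation for $l$ on
which $G_l$ does not fire. On this run $W$ fires and $G_k$ does not, so $D_l$
fires by the first half of (D1). This proves the claim.

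Apply the claim alternately to $\Rt$ and $\Lf$. We obtain complete runs $x_i$
of $a$ and $z_i$ of $c$, for $i\in\mathbb N$, such that $\Rt$ fires on an
interleaving $\xi_i$ of $x_i$ and $z_i$, and $\Lf$ fires on an interleaving
$\xi_i'$ of $x_{i+1}$ and $z_i$. Likewise we obtain complete runs $y_j$ of $b$
and $z'_j$ of $c$, such that $\Up$ fires on an interleaving $\eta_j$ of $y_j$
and $z'_j$, and $\Dn$ fires on an interleaving $\eta'_j$ of $y_{j+1}$ and
$z'_j$.

The order of simultaneous actions matters. For runs over disjoint alphabets,
let $\xi\oplus\eta$ be the interleaving that puts the actions of $\xi$ first at
each instant. The observer $G$ fires on no interleaving of complete runs. So
(D2), applied to $(x_i\oplus y_j)\oplus z_0$, gives a tile $\theta(i,j)$ whose
variable fires on $x_i\oplus y_j$.

The run $\xi_i\oplus y_j$ projects to $x_i\oplus y_j$ and to $z_i\oplus y_j$.
By (D3), $H_{\theta(i,j)_r}$ fires on $z_i\oplus y_j$. The run
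$\xi'_i\oplus y_j$ shows that $H_{\theta(i+1,j)_l}$ fires on $z_i\oplus y_j$ as
well. By (D4) the two colours are equal. Similarly, the runs $x_i\oplus\eta_j$
and $x_i\oplus\eta'_j$ show that $V_{\theta(i,j)_u}$ and $V_{\theta(i,j+1)_d}$
both fire on $x_i\oplus z'_j$, so these colours are equal too. Thus $\theta$ is
a tiling.
\end{proof}

\begin{theorem}
\label{thm:undec}
Consider laws whose variables have alphabets contained in $\{a,b,c\}$. Validity
and automata-validity are both undecidable. The automata-valid laws are not
recursively enumerable.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:clause} turns $C_\Theta$ into a law. If $\Theta$ cannot tile
$\mathbb N^2$, this law is valid by Lemma~\ref{lem:tiling}, and hence
automata-valid. If $\Theta$ tiles a torus, it is neither, by
Lemma~\ref{lem:torus}. Deciding either notion would therefore contradict the
theorem of Gurevich and Koryakov. The laws that are not automata-valid are
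recursively enumerable by Lemma~\ref{lem:eval} in the appendix. So their
complement is not.
\end{proof}

\paragraph{Remark} Undecidability also holds, over six actions, for the untimed
algebra obtained by erasing delays, (C2), (semi) and non-Zenoness. This is
essentially the setting of Dill's prefix-closed trace structures~\cite{Dill}.
Replace each action $k$ by a pair $k,k'$. In Lemmas~\ref{lem:obs}
and~\ref{lem:tiling}, read runs as finite words and $\oplus$ as concatenation.
In Lemma~\ref{lem:torus}, let the pair select $j$ by the word $k^jk'$, and err
on leaving the prefixes of these $n$ words. It has started after any action,
and is done once it selects or errs. Then (auto) alone proves (D1).

\section{Comparison with Related Work}
\label{sec:related}

The model, the operators and the contract semantics are due to Chilton,
Kwiatkowska and Wang~\cite{CKW12,CKW13}, who build on timed
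interfaces~\cite{AHS02} and on trace theory~\cite{Dill}. They prove congruence
results and particular identities between the games and the operators. Goorden
et al.~\cite{GLL23} develop a branching-time theory of timed I/O
specifications. To our knowledge, the decision problem for all laws has not
been studied for any of these theories.

The closest complete description of laws that we know concerns classical
assume/guarantee contracts~\cite{IBS23}. Castiglioni and
Ertola-Biraben~\cite{CE24} identify their algebras with the bounded
three-valued odd Sugihara monoids. Those contracts live over a single Boolean
algebra of behaviours and involve no game. Our results show that no description
by a finite algebra extends to the realisable timed theory with different
alphabets.

Legay and W\k{a}sowski~\cite{LW11} propose a systematic study of the algebra
behind specification theories. Fahrenberg and Legay~\cite{FL20} give a
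taxonomy, in which a theory is called logical if refinement forms a bounded
distributive lattice. Disjunctive modal transition systems are an
example~\cite{BFK20}. The realisable timed theory has all finite meets and
joins, but our example places it outside that class. Incer Romeo et
al.~\cite{IMV20} axiomatise the interplay of composition, mirror and quotient
in several theories, including interface automata. These works supply sound
laws, and do not claim that they are complete.

Several of our techniques adapt familiar ones. Lemma~\ref{lem:clause} parallels
the reduction of universal sentences to equations in discriminator
varieties~\cite{McK75}. Forcing a tree of assignments, as in
Theorem~\ref{thm:pspace}, goes back to Ladner~\cite{Lad77}. The grid of
Section~\ref{sec:undec} follows the three-variable domino encoding of Kahr,
Moore and Wang~\cite{KMW62}. Three independent coordinates are also a known
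source of undecidability for cylindric algebras~\cite{Mad80} and for
quasi-equations of relational lattices~\cite{San18}. Our signature has no
hiding or projection, so the quantifier has to be extracted from normalisation.
Partial observation makes distributed synthesis undecidable~\cite{PR90}, but
there the input includes a concrete specification, whereas a law mentions none.

\section{Conclusion and Future Work}
\label{sec:concl}

Passing from the timestop theory to the realisable one takes the validity of
laws from coNP-complete to PSPACE-complete over a shared alphabet, and to
undecidable in general. A tool can thus check any proposed shared-alphabet
rewriting rule, and return one-clock automata when the rule is wrong. With
different alphabets, no effective proof system is both sound and complete for
deterministic TIOAs.

Three questions remain open. We have not determined whether the laws valid for
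\emph{all} specifications are recursively enumerable. We do not know whether
two actions suffice for undecidability. Finally, the laws that use only
$\wedge$ and $\vee$ are decidable in PSPACE, but our lower bound also uses
parallel composition and mirror. Their exact complexity is open, as is the
existence of a finite basis for them.

\appendix

\section{Evaluating Laws on TIOAs}

\begin{lemma}
\label{lem:eval}
The laws that are not automata-valid are recursively enumerable.
\end{lemma}

\begin{proof}
Enumerate pairs of a law and a tuple of deterministic TIOAs for its variables.
Form the region automaton~\cite{AD94} of their product, where each TIOA ignores
foreign actions. It is a finite deterministic automaton over the actions and a
letter $\delta$ for passing to the next region. Each trace determines a path in
it. Each transition from the end of that path is realised by some extension of
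the trace.

Call a contract \emph{regular} if a finite deterministic machine, which reads
this path and tracks the region, outputs its value. The contracts of the TIOAs
are regular. Mirrors and raw products effectively preserve regularity.

Let $f$ be regular, of sort $(I,O)$. Compute the least set $W$ of states of its
machine that contains:
\begin{itemize}
\item the states of value $+1$;
\item the states with an $O$-successor in $W$;
\item the states with a $\delta$-successor in $W$ and all $I$-successors in
$W$.
\end{itemize}
We claim that $f^N(w)=+1$ iff the path of $w$ meets $W$. The direction from
right to left follows by induction on the construction of $W$, using (auto) and
(semi).

For the other direction, let $Y$ be the set of traces over $I\cup O$ all of
whose preimages under erasure have paths that meet $W$. It contains
$f^{-1}(+1)$, is extension-closed and obeys (auto). It also obeys (semi).
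Otherwise some delay would first enter $W$ from a state $q\notin W$, while the
premises of (semi) put all $I$-successors of $q$ in $W$. This proves the claim,
so $f^N$ is effectively regular.

We can therefore evaluate both sides of the law and compare them. We can test
$\top$-closedness, which says $(f^\neg)^N=f^\neg$. Finally, a TIOA has a Zeno
chain of plain traces iff, after a fresh clock is reset at some point, its
region graph can reach a plain cycle that contains an action and keeps that
clock below $1$. This is decidable. Output the law whenever the TIOAs pass both
tests and their normalisations violate it.
\end{proof}

\end{document}
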